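# GENERALIZED LEAST SQUARES FOR LOCAL FEATURES OF DATA WITH ARBITRARILY CORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a feature of the mean, such as a peak or a short episode, is described by $k$ regression coefficients on a window of $p$ consecutive points in a record of length $n$. This paper gives an estimator of the coefficients which uses no model for the errors. It is compared with generalized least squares (GLS) on the window, with a prescribed, arbitrarily small ridge added to the covariance.

Let $kp\log(2p/k)=o(n)$. For every error sequence, the squared error of the estimator, totalled over all but a vanishing fraction of the positions of the window, is at most $1+o(1)$ times that of GLS based on the unobserved, time-symmetrized sample covariance of the errors. For a fixed interior window, a randomized version is asymptotically as efficient as GLS with the true covariance, outside an event of vanishing probability. This holds uniformly over all strictly stationary errors with mean zero and finite variance. Normality, mixing and bounds on the spectrum are not needed.

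The growth condition is sharp up to logarithms. If $kp\ge n\log^3 n$, there are designs for which no estimator comes uniformly within any power of $n$ of GLS.

Keywords: autocorrelation; generalized least squares; prewhitening; intervention analysis; kernel selection; oracle inequality.

## 1. INTRODUCTION

Most methods for regression with correlated errors are derived for a known correlation function and then used with an estimate of it. Altman (1990) takes this route for kernel smoothing. Her indirect correction whitens the residuals, and the correlations it requires come from a low order model fitted to the same record. Her simulations suggest that crude estimates can work well. Her framework also allows the correlation function to change with $n$, although her theorems require it to be summable. This leaves a basic question: can one record, with no model for its errors, do the work of a known correlation function?

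For the level of a smooth trend it cannot, since slowly varying errors can imitate the trend. Local features are different. An example is the 1979 El Niño in Altman's sea temperature data, a group of sharp peaks which her smooth does not show. Features of this kind are the subject of intervention analysis (Box and Tiao 1975), and whitening can matter greatly in estimating them.

Consider a pulse at one interior point, with errors of unit variance. Ordinary least squares estimates its height with variance 1. If the correlation at lag $i$ is $e^{-i/n}$, GLS has variance $\tanh(1/n)$. If the spectrum vanishes on an interval, the GLS variance decreases geometrically with the number of neighbors used. Small absolute errors in estimated correlations therefore do not guarantee efficiency.

Feasible GLS goes back to Cochrane and Orcutt (1949). Efficiency with a nonparametric error spectrum was proved by Hannan (1963) and Amemiya (1973), extended to long memory by Hidalgo and Robinson (2002), and prewhitening was brought to local polynomial regression by Xiao, Linton, Carroll and Mammen (2003). These results concern a fixed error process satisfying regularity conditions. The autoregressive approximation of Berk (1974), for example, requires a spectral density bounded away from zero and an order which is $o(n^{1/3})$.

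Estimating a pulse is equivalent to interpolating a missing value. For interpolation with estimated covariances, under assumptions on the process, see Putter and Young (2001) and Siviero, Chautru and Clémençon (2022). Bandwidth selectors which avoid a parametric correlation model also restrict the dependence (Hall, Lahiri and Polzehl 1995; De Brabanter et al. 2011).

This paper shows that for local features such restrictions can be replaced by a condition on $k$, $p$ and $n$ alone. The comparison is with GLS on the window, with an arbitrarily small ridge, and a small exceptional set is allowed. Theorem 1 is an inequality for each individual error sequence. Theorem 2 gives its consequence for stationary errors. Theorem 3 shows that the condition is necessary up to logarithms.

## 2. MODELS

Let $X$ be a known $p\times k$ matrix of rank $k$. After reparametrization, $X'X=I$. For $h\in\mathbb R^k$, let $x_h$ be the sequence equal to $Xh$ on $1,\dots,p$ and zero elsewhere. The observations are

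$$y_t=x_{\beta}(t-\tau)+e_t,\qquad t=1,\dots,n. \tag{1}$$

The position $\tau\in\{0,\dots,n-p\}$ is known, and $\beta$ is to be estimated. Rows of $X$ may be zero, so the window can include many neighbors of the feature. Until Section 5, $e$ is any real sequence. It may contain a trend and seasonal effects as well as noise.

Inequalities between symmetric matrices are in the positive semidefinite order. The letter $c$ denotes positive absolute constants, and $P$ reverses the coordinates of a vector.

Fix any $\zeta>0$. For a record $u$ and a block length $m$, put

$$G_m(u)=\tfrac12(F+PFP)+\zeta I,\qquad F=\sum_{t=0}^{n-m}(u_{t+1},\dots,u_{t+m})'(u_{t+1},\dots,u_{t+m}). \tag{2}$$

Apart from the ridge $\zeta I$, this is the forward-backward matrix of lagged products used in spectral estimation (Ulrych and Clayton 1976).

A linear rule on the window is a $k\times p$ matrix $W$ with $WX=I$. Total its squared error matrix over all positions, average over the two directions of time, and add $\zeta WW'$. The result is $WG_p(e)W'$. By the Gauss–Markov theorem,

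$$\Omega(e)=\big(X'G_p(e)^{-1}X\big)^{-1}\le WG_p(e)W' \tag{3}$$

for every such $W$, with equality for GLS. Thus $\Omega(e)$ is the error of the best linear rule chosen with knowledge of $e$.

## 3. CORRECTING FOR UNKNOWN CORRELATION

Choose a block length $q$ with $2p\le q\le n$, and write $u[t]=(u_{t+1},\dots,u_{t+q})'$. Define the $q\times k$ matrices $X[s]$ by $X[s]h=x_h[s]$. They vanish except for the $\ell=p+q-1$ values $1-q\le s\le p-1$, and sums over $s$ have this range unless otherwise stated. Put

$$M_V=\sum_s X[s]VX[s]',\qquad J_C=\sum_s X[s]'CX[s]. \tag{4}$$

Call $\tau$ *interior* if $4q\le\tau\le n-4q$. At other positions use ordinary least squares. At an interior position, a *step with parameter $\kappa$* updates an estimate $\hat\beta$ and a $k\times k$ matrix $V\ge0$. With $r$ the current residual record, compute

$$\tilde C=\big(G_q(r)+M_V\big)^{-1},\qquad \hat\beta^+=J_{\tilde C}^{-1}\sum_sX[s]'\tilde C\,y[\tau+s],\qquad V^+=\tfrac12\big(V+\kappa J_{\tilde C}^{-1}\big). \tag{5}$$

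This is GLS on sliding blocks. The matrix $V$ represents the remaining uncertainty about $\beta$. Adding $M_V$ keeps that uncertainty from distorting the weights.

Let $\kappa_j=2^{-j}q/(2k)$, and let $d$ be the least integer with $\kappa_d<1$. Then $1\le d\le\log_2(q/k)$ and $\kappa_d\ge\frac12$. The estimator is computed as follows.

1. Start from ordinary least squares, with $V=n^2\,\mathrm{RSS}\cdot I$. Here RSS is the residual sum of squares of the whole record.
2. Carry out stages $j=1,\dots,d$. A stage consists of $\lceil5\log(2+q\operatorname{tr}V/\zeta)\rceil$ steps, where $V$ is the value at the start of the stage. The parameter is $\kappa_j$ for $j<d$, and 0 for $j=d$.
3. Set $V=0$ and take one more step. Call the result $\hat\beta_\tau$.

Weights of this form arise in the log-determinant method for Hankel rank minimization (Fazel, Hindi and Boyd 2003), and reweighting with a decreasing ridge is used by Mohan and Fazel (2012). Averaging over the positions within a block is related to the Christoffel function filter of Ostrovskii (2026), who treats signals satisfying an unknown recurrence in Gaussian white noise.

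## 4. TOTAL SQUARED ERROR

**Theorem 1:** Let $2p\le q\le n$, $\zeta>0$ and $0<\alpha\le1$. For every design $X$ and every $e\in\mathbb R^n$ there is a set $\mathcal T$, containing all but at most

$$c\,\alpha^{-1}kq\log(q/k) \tag{6}$$

of the positions, such that for every $\beta$

$$\sum_{\tau\in\mathcal T}(\hat\beta_\tau-\beta)(\hat\beta_\tau-\beta)'\le(1+\alpha)\,\frac{q+p}{q-p}\;\Omega(e). \tag{7}$$

Here $\hat\beta_\tau$ is computed from the record (1) with the feature at $\tau$.

Sections A.1 to A.3 give the proof.

Neither (6) nor the factor in (7) depends on $e$, on $\zeta$, or on the entries of $X$. In particular, no condition number appears, and taking $\zeta$ smaller costs only more steps. If $kp\log(2p/k)=o(n)$, we can let $q/p\to\infty$ and $\alpha\to0$ so slowly that (6) is $o(n)$. The factor in (7) then tends to 1.

The theorem settles a kernel selection problem. Suppose that

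$$y_t=f(t/n)+\theta\,1\{t>t_0\}+\varepsilon_t,\qquad t=1,\dots,n+1.$$

Estimators of the jump which compare mirror-image one-sided smooths (Müller 1992) have the form

$$\sum_{j=1}^m w_j(y_{t_0+j}-y_{t_0+1-j}),\qquad \sum_j w_j=1. \tag{8}$$

This class includes every kernel shape, every local polynomial degree, and every bandwidth of at most $m$ points. Let $TSE(w)$ be the squared error of (8), totalled over $m\le t_0\le n+1-m$. Put $W_i=\sum_{j>|i|}w_j$ and $p=2m-1$.

**Corollary (1.1):** Apply the estimator to the first differences, with $X$ a unit pulse at the center of the window. For every $f$ and $\varepsilon$, its squared error, totalled over all but $c\alpha^{-1}q\log q$ values of $t_0$, is at most

$$(1+\alpha)\,\frac{q+p}{q-p}\;\min_w\Big\{TSE(w)+\zeta\sum_{|i|<m}W_i^2\Big\}.$$

Proof: Differencing turns the jump into a pulse. It turns (8) into the symmetric rule $(W_i)$, with $W_0=1$. Apply (3) and (7). ∎

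The minimum includes the bias due to $f$. The best kernel and bandwidth are thus matched without deciding which part of the record is trend and which is correlated error.

## 5. STATIONARY ERRORS

Now fix the window, with at least $n/4$ observations on each side. Let $e$ be a stretch of a strictly stationary process with mean zero and finite variance. Its law may depend on $n$ in any way. Let $\Sigma$ be the covariance matrix of $p$ consecutive errors, and put

$$\gamma=\frac{kp\log(2p/k)}{n}.$$

Choose any $\nu>0$. Among the subrecords of length $n_0=\lfloor n/4\rfloor$ which contain the window, draw one uniformly at random. Let $\hat\beta$ be the estimator of Section 3 on this subrecord, with $q=\lceil p\gamma^{-1/4}\rceil$ and $\zeta=\nu(n_0-p+1)$.

**Theorem 2:** Suppose that $\gamma$ is below a sufficiently small absolute constant. For every design and every such error process there is an event $A$ with $\Pr(A)\ge1-c\gamma^{1/4}$ such that, for every $\beta$,

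$$E\big[1_A(\hat\beta-\beta)(\hat\beta-\beta)'\big]\le(1+c\gamma^{1/4})\big(X'(\Sigma+\nu I)^{-1}X\big)^{-1}. \tag{9}$$

This is proved in Section A.4. The theorem covers long memory, spectral lines and gaps, nonergodic processes, and continuous parameter processes sampled ever more densely. Taking a trace gives a bound for the type of weighted loss which underlies Altman's indirect correction.

**Corollary (2.1):** Under the conditions of Theorem 2,

$$E\big[1_A(X\hat\beta-X\beta)'(\Sigma+\nu I)^{-1}(X\hat\beta-X\beta)\big]\le(1+c\gamma^{1/4})\,k.$$

Since $\Sigma$ has only $p$ free entries, one might expect $p=o(n)$ to suffice for every $k$. The next result shows that the product $kp$ is what matters.

**Theorem 3:** There is an absolute constant $c_0>0$ with the following property. Let $a>0$, let $n$ be sufficiently large depending on $a$, and suppose that $k\le p\le n$ and $kp\ge n\log^3n$. For any position of the window there are a design with at most $k$ columns, a linear functional $\theta$ of $\beta$, and a finite family of strictly stationary error laws with mean zero and finite variance, such that:

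(a) under each law, the GLS estimator of $\theta$ on the window has variance at most $n^{-a}$;

(b) every estimator $\hat\theta$ based on the whole record, randomized or not, satisfies $\Pr(|\hat\theta-\theta|\ge c_0)\ge\frac14$ for some $\beta$ and some law in the family.

The construction, which uses non-Gaussian errors, is in Section A.5.

## 6. CONCLUSIONS

For a local linear model, one record can replace knowledge of the correlation function when $kp$ is smaller than $n$ by a logarithmic factor. When $kp$ exceeds $n\log^3n$, in general it cannot.

The positive results compare with GLS on the window, with an arbitrarily small ridge, and give no bound on the exceptional positions or event. They require the local model to be correct, and they do not estimate the background trend. The logarithmic gap between Theorems 2 and 3 remains open. The constants in the proofs are large, and performance at moderate sample sizes has not been studied.

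## APPENDIX: PROOF OF THEOREMS

### A.1 Averages over positions

Write $G=G_q(e)$, and let $F$ be the corresponding matrix in (2). Sums over $\tau$ run over interior positions. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote operator and Frobenius norms, and $|\cdot|$ is the Euclidean norm.

Put $M(h,g)=M_{(hg'+gh')/2}$ and $M(h)=M(h,h)$. Both maps in (4) preserve order, and

$$\operatorname{tr}(CM_V)=\operatorname{tr}(VJ_C),\qquad J_I=qI.$$

The matrix $M(h)$ is symmetric and Toeplitz, with $a'M(h)a=|x_h*a|^2$. It is therefore positive definite for $h\ne0$.

Let $Z$ and $\Psi$ be the $\ell\times q$ matrices with rows $e[\tau+s]'$ and $x_h[s]'$. The matrix $T_\tau=Z'\Psi$ has entries

$$(T_\tau)_{ij}=\sum_l x_h(l)\,e_{\tau+l+i-j}.$$

It is Toeplitz, so $T_\tau'=PT_\tau P$. Define

$$B_\tau(h)=\tfrac12(T_\tau+T_\tau'),\qquad L_\tau=\tfrac12(Z'Z+PZ'ZP).$$

Then $L_\tau\le G$ and $\sum_\tau L_\tau\le\ell G$. If the current error is $b=\hat\beta-\beta$, the residuals satisfy

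$$G_q(r)=G-2B_\tau(b)+M(b). \tag{A.1}$$

For $C\ge0$ write $B=B_\tau(h)$, suppress $\tau$, and put

$$|h|_C^2=h'J_Ch,\qquad \mu_C(h)^2=\|C^{1/2}M(h)C^{1/2}\|,$$

$$S_C(h)=\operatorname{tr}(CB),\qquad Q_C(h)=\operatorname{tr}(CBCB).$$

Note that $\mu_C(h)\le|h|_C\le\sqrt q\,\mu_C(h)$.

Stack $Z$ on $ZP$, stack $\Psi$ on $\Psi P$, and divide both by $\sqrt2$. This gives a factorization $B=\bar Z'\bar\Psi$ with $\bar Z'\bar Z=L_\tau$ and $\bar\Psi'\bar\Psi=M(h)$. Hence, for $\Delta\ge0$ and $0\le C\le G^{-1}$,

$$S_\Delta(h)^2\le\operatorname{tr}(\Delta L_\tau)\,|h|_\Delta^2,\qquad \operatorname{tr}(\Delta BCB)\le\operatorname{tr}(\Delta L_\tau)\,\mu_C(h)^2, \tag{A.2}$$

$$Q_C(h)\le|h|_C^2,\qquad \|C^{1/2}BC^{1/2}\|\le\mu_C(h). \tag{A.3}$$

The next lemma shows that the first bound in (A.3) can be nearly attained at only $O(q)$ positions. It takes the place of a mixing condition.

**Lemma A.1:** If $0\le C\le G^{-1}$, then

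$$\sum_\tau S_C(h)^2\le\ell\,|h|_C^2,\qquad \sum_\tau Q_C(h)\le720\,q\,|h|_C^2.$$

Proof: We have $S_C(h)=\sum_s e[\tau+s]'Cx_h[s]$. By Cauchy–Schwarz,

$$\sum_\tau S_C(h)^2\le\ell\operatorname{tr}(CFC\,M(h)).$$

Since $T_\tau'=PT_\tau P$, the same holds with $PFP$ in place of $F$. Averaging the two bounds and using $CGC\le C$ proves the first inequality.

For the second, let $g_s=\sqrt{2/(q+1)}\,\sin\{\pi s/(q+1)\}$ for $1\le s\le q$, and let $g_s=0$ otherwise. Then $|g|=1$, and its sequence of first differences satisfies $|\nabla g|^2\le\pi^2/q^2$. For any sequence $v$ write $v^\omega_s=v_se^{i\omega s}$. Put

$$U_t(\omega)=\sum_{s=1}^qg_s^\omega\,T_{t+s},\qquad 3q\le t<n-4q.$$

Let "av" denote the average over $\omega\in[0,2\pi]$. Symmetrization does not increase the Frobenius norm, so Parseval's identity gives

$$\sum_\tau Q_C(h)\le\operatorname{av}\sum_t\|C^{1/2}U_t(\omega)C^{1/2}\|_F^2. \tag{A.4}$$

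For real $a$ put $N_\omega(a)=|g^\omega*x_h*a|^2$. Reversing $a$ does not change this quantity.

For real $a$ and $b$, the formula for the entries of $T_\tau$ gives two descriptions of the sequence $t\mapsto a'U_t(\omega)b$. It is the sequence $a'e[\cdot]$ passed through a filter of length at most $3q$ and squared norm $N_\omega(b)$. It is also $(Pb)'e[\cdot]$ passed through a filter of length at most $3q$ and squared norm $N_\omega(a)$. In both cases only blocks inside the record occur. Since $F\le2G$ and $PFP\le2G$, Young's inequality gives

$$\sum_t|a'U_t(\omega)b|^2\le6q\min\{N_\omega(b)\,a'Ga,\;N_\omega(a)\,b'Gb\}. \tag{A.5}$$

Consider the real-linear map $\Pi_\omega z=g*(x_h*C^{1/2}z)^{-\omega}$, which satisfies $|\Pi_\omega z|^2=N_\omega(C^{1/2}z)$. Let $\sigma_i$ be its singular values, and let $z_i\in\mathbb R^q$ be an orthonormal basis of right singular vectors. Apply (A.5) with $a=C^{1/2}z_i$ and $b=C^{1/2}z_j$. Both $a'Ga$ and $b'Gb$ are at most 1, so

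$$\sum_t\|C^{1/2}U_t(\omega)C^{1/2}\|_F^2\le6q\sum_{i,j}\min(\sigma_i^2,\sigma_j^2)\le6q\Big(\sum_i\sigma_i\Big)^2. \tag{A.6}$$

The values of $\Pi_\omega$ are complex sequences supported on a fixed interval of at most $3q$ points. They are recovered from their differences by cumulative summation. As a real-linear map on that interval, summation has squared Frobenius norm at most $3q(3q+1)\le12q^2$. The trace norm of a product is at most the product of the Frobenius norms, so

$$\Big(\sum_i\sigma_i\Big)^2\le12q^2\|\nabla\Pi_\omega\|_F^2.$$

Finally, $\operatorname{av}|\nabla g*v^{-\omega}|^2=|\nabla g|^2|v|^2$ for every finite sequence $v$. Hence

$$\operatorname{av}\|\nabla\Pi_\omega\|_F^2=|\nabla g|^2\operatorname{tr}(CM(h))\le\pi^2q^{-2}|h|_C^2.$$

With (A.4) and (A.6), this proves the lemma, since $72\pi^2<720$. ∎

**Lemma A.2:** Let $C>0$, and let $h_1,\dots,h_k$ be orthonormal for $|\cdot|_C$. Then

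$$\sum_l\|C^{1/2}M(h_l,h)C^{1/2}\|_F^2\le|h|_C^2.$$

Proof: Let $A_i(\omega)$ be the Fourier transform of the $i$th column of $C^{1/2}$, and let $\xi_h$ be that of $x_h$. Put $\Lambda=\sum_i|A_i|^2$, which is positive. The functions $\xi_{h_l}$ are orthonormal with respect to the weight $\Lambda$.

Before symmetrization, the $(i,j)$ entry of the $l$th matrix is $\operatorname{av}(\xi_{h_l}\bar A_i\,\bar\xi_hA_j)$. By Bessel's inequality, the sum of its squares over $l$ is at most $\operatorname{av}(|A_i|^2|A_j|^2|\xi_h|^2/\Lambda)$. Summing over $i$ and $j$ gives $\operatorname{av}(\Lambda|\xi_h|^2)=|h|_C^2$. ∎

### A.2 The set of good positions

Put $C(V)=(G+M_V)^{-1}$ and $J(V)=J_{C(V)}$. From the definitions,

$$V\le tV_*,\quad t\ge1\qquad\Longrightarrow\qquad J(V)^{-1}\le t\,J(V_*)^{-1}. \tag{A.7}$$

The iteration will be compared with reference matrices which do not depend on $\tau$. They come from a determinant extremal problem of the kind used by Lewis (1978).

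**Lemma A.3:** For each $j\ge0$ there is $V_j>0$ with $V_j=\kappa_jJ(V_j)^{-1}$. It satisfies

$$V_j\ge(\kappa_j\zeta/q)I,\qquad \operatorname{tr}\{(G^{-1}-C(V_j))G\}=k\kappa_j.$$

Proof: By compactness there is $c_X>0$ with $M_V\ge c_X\|V\|I$ for all $V\ge0$. Since $k\kappa_j<q$, the function

$$\log\det(G+M_V)-\kappa_j\log\det V$$

tends to infinity as $\|V\|\to\infty$ or as $V$ approaches a singular matrix. At a minimizer, $J(V)=\kappa_jV^{-1}$. The lower bound follows from $C(V)\le\zeta^{-1}I$. The trace equals $\operatorname{tr}(C(V_j)M_{V_j})=\operatorname{tr}(V_jJ(V_j))=k\kappa_j$. ∎

Put $D_1=0$, and $D_j=C(V_{j-2})$ for $2\le j\le d$. In all cases,

$$\operatorname{tr}\{(G^{-1}-D_j)G\}=4k\kappa_j.$$

Let $\delta=\sqrt\alpha/200$. We may assume $\delta^2\ge1/n$, since otherwise (6) exceeds $n$ for a suitable $c$. Let $\mathcal T$ consist of the interior positions satisfying the following conditions for all $j\le d$:

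A) $\operatorname{tr}\{(G^{-1}-D_j)L_\tau\}\le\delta^2\kappa_j$.

B) $S_{D_j}(h)^2+Q_{D_j}(h)\le\delta^2|h|_{D_j}^2$ for all $h$.

C) The ordinary least squares error $b$ satisfies $|b|^2\le\mathrm{RSS}$.

For each $j$, condition A fails at no more than $4k\ell/\delta^2$ positions, because $\sum_\tau L_\tau\le\ell G$.

Condition B is trivial for $j=1$. For $j\ge2$, sum its left side over a basis which is orthonormal for $|\cdot|_{D_j}$. If B fails, this trace exceeds $\delta^2$. By Lemma A.1, that happens at no more than $k(\ell+720q)/\delta^2$ positions.

If C fails, the window contains more than half of $|e|^2$. This happens at no more than $2p$ positions. At most $8q$ positions are not interior. Adding these counts gives (6).

Now let $\tau\in\mathcal T$ and $D_j\le C\le G^{-1}$. Put $\Delta=C-D_j$, so that $\operatorname{tr}(\Delta L_\tau)\le\delta^2\kappa_j$. We have

$$S_C=S_{D_j}+S_\Delta,\qquad Q_C\le Q_{D_j}+2\operatorname{tr}(\Delta BCB).$$

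Condition B, (A.2) and $\kappa_j\ge\frac12$ give

$$|S_C(h)|\le3\delta\sqrt{\kappa_j}\,|h|_C,\qquad Q_C(h)\le\delta^2|h|_C^2+2\delta^2\kappa_j\,\mu_C(h)^2. \tag{A.8}$$

These bounds hold simultaneously for all such $C$ and all $h$. This is why the number of steps does not enter (6).

### A.3 Proof of Theorem 1

*The iteration.* Fix $\tau\in\mathcal T$, and write $b=\hat\beta-\beta$ and $C=C(V)$. We show by induction that before every step of stage $j$,

$$C\ge D_j,\qquad |b|_C\le10\delta\sqrt{\kappa_j},\qquad \mu_C(b)\le10\delta. \tag{A.9}$$

Initially $bb'\le n^{-2}V$ by condition C. Hence $\mu_C(b)\le1/n$ and $|b|_C^2\le1/n$, and (A.9) holds.

Assume (A.9), and put $H=C^{1/2}\{M(b)-2B_\tau(b)\}C^{1/2}$. By (A.1),

$$\tilde C=C^{1/2}(I+H)^{-1}C^{1/2}=C^{1/2}(I+E)C^{1/2},$$

where the second equality defines $E$. Since $10\delta\le1/20$, (A.3) gives $\|H\|\le0.11$. By (A.8),

$$\|H\|_F\le2Q_C(b)^{1/2}+\mu_C(b)|b|_C\le150\,\delta^2\sqrt{\kappa_j}.$$

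Therefore

$$\tilde C\ge C/1.2,\qquad \|E\|_F\le170\,\delta^2\sqrt{\kappa_j}\le\delta\sqrt{\kappa_j}. \tag{A.10}$$

By (5), the new error $b^+$ solves

$$h'J_{\tilde C}\,b^+=S_{\tilde C}(h)\quad\text{for all }h. \tag{A.11}$$

Also $|S_{\tilde C}(h)-S_C(h)|\le\|E\|_FQ_C(h)^{1/2}\le\|E\|_F|h|_C$. Take $h=b^+$ and use (A.8) and (A.10). This gives

$$|b^+|_C^2/1.2\le|b^+|_{\tilde C}^2\le4\delta\sqrt{\kappa_j}\,|b^+|_C,$$

and so

$$|b^+|_C\le5\delta\sqrt{\kappa_j},\qquad |b^+|_{\tilde C}^2\le20\delta^2\kappa_j. \tag{A.12}$$

Since $V^+\ge V/2$, the matrix $C^+=C(V^+)$ is at most $2C$. Thus $|b^+|_{C^+}\le10\delta\sqrt{\kappa_{j+1}}$. This proves the second part of (A.9) for the next step, whether or not a new stage begins.

If $j<d$, then $V^+\ge\frac12\kappa_jJ_{\tilde C}^{-1}$, and (A.12) gives $b^+(b^+)'\le40\delta^2V^+$. Hence $M(b^+)\le40\delta^2M_{V^+}$, and $\mu_{C^+}(b^+)\le10\delta$. If $j=d$, the same conclusion follows from $\mu_{C^+}(b^+)\le|b^+|_{C^+}$ and $\kappa_d<1$. This proves the third part.

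For the first part it suffices to show that $V\le V_{j-2}$ throughout stage $j\ge2$. In a stage $j<d$, suppose that $V\le tV_i$, with $t\ge1$ and $0\le i<j$. By (A.7) and (A.10),

$$V^+\le\tfrac12(1+1.2\,\kappa_j/\kappa_i)\,tV_i\le0.8\,tV_i.$$

So the inequality $V\le V_{j-2}$ persists during stage $j$. At the start of the stage, Lemma A.3 also gives $V\le tV_{j-1}$ with $t=2+q\operatorname{tr}V/\zeta$. Each step replaces $t$ by $\max(1,0.8t)$. The stage therefore ends with $V\le V_{j-1}$, as stage $j+1$ requires. In stage $d$, $V$ only decreases. This completes the induction.

At the last step of stage $d$, repeated halving has made $q\operatorname{tr}V\le\zeta$. Then $M_V\le G$, so $G^{-1}\le2C$. By (A.12), the bounds (A.9) with $j=d$ still hold after $V$ is set to zero. The final step therefore satisfies (A.11) with

$$C=G^{-1},\qquad \|E\|_F\le\eta:=170\delta^2<0.005.$$

*The final step.* From now on let $C=G^{-1}$ and $b_\tau=\hat\beta_\tau-\beta$, and write $E_\tau$ for $E$. Equation (A.11) reads

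$$h'J_Cb_\tau=S_C(h)+\operatorname{tr}\{E_\tau C^{1/2}B_\tau(h)C^{1/2}\}-\operatorname{tr}\{E_\tau C^{1/2}M(b_\tau,h)C^{1/2}\}. \tag{A.13}$$

Let $N\ge0$ be the least number with $\sum_{\mathcal T}b_\tau b_\tau'\le N^2J_C^{-1}$. Equivalently, $N^2$ is the maximum of $\sum_{\mathcal T}(h'J_Cb_\tau)^2$ over $|h|_C=1$.

Fix such a unit vector $h$. The map $b\mapsto\|C^{1/2}M(b,h)C^{1/2}\|_F^2$ is a nonnegative quadratic form. By Lemma A.2, its trace relative to $J_C$ is at most 1. Hence

$$\sum_{\mathcal T}\|C^{1/2}M(b_\tau,h)C^{1/2}\|_F^2\le N^2.$$

Apply Minkowski's inequality and Lemma A.1 to (A.13), and maximize over $h$. This gives

$$N\le\sqrt\ell+\eta\sqrt{720q}+\eta N.$$

Since $q\le\ell$,

$$N^2\le\ell\Big(\frac{1+27\eta}{1-\eta}\Big)^2\le\ell(1+62\eta)\le\ell(1+\alpha). \tag{A.14}$$

*Comparison with GLS.* For each of the $q-p+1$ values $p-q\le s\le0$, the matrix $X[s]$ is $X$ padded with zero rows. Let $G^{(s)}$ be the corresponding $p\times p$ principal submatrix of $G$. Its lagged products are a subset of those in $G_p(e)$, so $G^{(s)}\le G_p(e)$. The same submatrix of $G^{-1}$ is at least $(G^{(s)})^{-1}$. Thus $X[s]'G^{-1}X[s]\ge\Omega(e)^{-1}$, and

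$$J_C\ge(q-p+1)\,\Omega(e)^{-1}.$$

Together with (A.14), this proves (7). ∎

### A.4 Proof of Theorem 2

As in the tests of Andrews (2003), stationarity is used to exchange a fixed window for a moving one.

The position $\tau$ of the window within the random subrecord is uniform on $n_1=n_0-p+1$ values. The errors $e^*$ of the subrecord have the same law for each $\tau$, so $e^*$ and $\tau$ are independent. For small $\gamma$ we have $2p\le q\le n_0$ and $n_1\ge n/8$.

Apply Theorem 1 to $e^*$ with $\alpha=\gamma^{1/4}$. To make the choice measurable, let $\mathcal T(e^*)$ be the first set, in a fixed ordering, which satisfies (6) and (7). Put $A=\{\tau\in\mathcal T(e^*)\}$.

Since $q\le2p/\alpha$, we have $\log(q/k)\le c\alpha^{-1}\log(2p/k)$. Hence $\Pr(A^c)\le c\gamma/\alpha^3=c\alpha$. For every fixed $W$ with $WX=I$, (3) and (7) give

$$E\big[1_A(\hat\beta-\beta)(\hat\beta-\beta)'\big]\le(1+c\alpha)\,n_1^{-1}\,W\,E\{G_p(e^*)\}\,W'.$$

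Since $P\Sigma P=\Sigma$, we have $E\,G_p(e^*)=n_1(\Sigma+\nu I)$. Take $W$ to be the GLS rule for $\Sigma+\nu I$. ∎

### A.5 Proof of Theorem 3

The errors will be a train of bursts, each occupying one band from its own pair of frequency bands. GLS knows which band of each pair is empty. The record cannot reveal this for a burst which lies inside the window.

Label time so that the window is $1,\dots,p$. Call a quantity *negligible* if it is uniformly smaller than every fixed negative power of $n$ for large $n$. Note that $p\ge\sqrt n$. Put

$$L=\lfloor p/8\rfloor,\qquad R=\lceil3n/L\rceil,\qquad D=\lfloor k/(20R)\rfloor\ge c\log^3n,$$

$$\omega_{j,s}=6\pi D(j+sR)/p,\qquad 1\le j\le R,\quad s\in\{0,1\}.$$

Let $\varphi(x)=\exp\{-1/(1-16x^2)\}$ for $|x|<\frac14$, and let $\varphi(x)=0$ otherwise. The Fourier transform of this standard bump is $O(\exp(-c|u|^{1/2}))$. By convolution, a bound of the same form holds uniformly for products of two of its translates. Fourier tails beyond frequency $D$ are therefore negligible.

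*The design.* The column space of $X$ consists of the vectors

$$v_t=\sum_{j=1}^R\operatorname{Re}\big\{z_j(t/p)\,(e^{i\omega_{j,1}t}-e^{i\omega_{j,0}t})\big\},\qquad 1\le t\le p,$$

where the $z_j$ are complex trigonometric polynomials of period 1 and degree at most $D$. The $2R$ frequency bands are disjoint and lie in $(0,\pi)$. The dimension is $2R(2D+1)\le k$.

Let $\varphi_D$ be the Fourier partial sum of degree $D$ of $\varphi(x-\frac12)$ on $[0,1]$. Put

$$w_{j,s}(t)=p^{-1/2}\varphi_D(t/p)\cos(\omega_{j,s}t),\qquad 1\le t\le p.$$

These vectors are orthogonal and have bounded norms. Orthogonality of Fourier frequencies also gives $w_{j,1}'v=-w_{j,0}'v$ for every design vector $v$. Define $\theta(v)=\sum_jw_{j,1}'v$, and let the target be $\theta(X\beta)$.

*The errors.* For $s\in\{0,1\}^R$ let

$$e_t=\sigma\xi_t+p^{-1/2}\sum_{m\in\mathbb Z}\varphi\Big(\frac{t-U-mL}{p}\Big)\cos\big(\omega_{j(m),\,s_{j(m)}}\,t+\Phi_m\big).$$

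Here $j(m)\in\{1,\dots,R\}$ is congruent to $m$ modulo $R$, and $\sigma=n^{-a-1}$. The $\xi_t$ are standard normal, the $\Phi_m$ are uniform on $[0,2\pi]$, and $U$ is uniform on $\{0,\dots,RL-1\}$, all independently. Each of these processes is strictly stationary, with mean zero and finite variance.

*Part (a).* Given $s$, consider the estimator

$$\sum_j(-1)^{s_j}w_{j,1-s_j}'\,y.$$

It is linear and unbiased, and the white noise contributes variance $O(R\sigma^2)$.

A bounded number of bursts meet the window. Each has a different carrier frequency from every weight vector used. The sums and differences of these carriers are at distance at least $2\pi D/p$ from $2\pi\mathbb Z$. Replace $\varphi_D$ by $\varphi(\cdot-\frac12)$, at negligible cost, and apply Poisson summation. The inner product of each burst with each weight vector is then seen to be negligible.

The variance of this estimator is therefore at most $n^{-a}$. By the Gauss–Markov theorem, so is that of GLS.

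*Part (b).* Give $s$ the uniform prior. Independently, give $\beta$ the $N(0,nI)$ prior in orthonormal coordinates.

Exactly one burst, say the $m$th, has its center $t_*$ in $[p/2-L,\,p/2)$. It is supported inside the window. Put $j=j(m)$. All other bursts with index $j$ miss the record, since $RL\ge3n$.

Condition on $U$, on all the phases, and on all coordinates of $s$ except $s_j$. Changing $s_j$ from 0 to 1 adds to the record the vector

$$p^{-1/2}\operatorname{Re}\big\{e^{i\Phi_m}\varphi((t-t_*)/p)\,(e^{i\omega_{j,1}t}-e^{i\omega_{j,0}t})\big\}.$$

Truncating the Fourier series of the envelope shows that this is within negligible distance of a design vector $v$ of bounded norm. For this vector,

$$\theta(v)=\tfrac12\cos\Phi_m\int\varphi(x-\tfrac12)\,\varphi(x-t_*/p)\,dx+o(1).$$

The integral is bounded below, because $|t_*/p-\frac12|\le\frac18$. So there is an absolute $c_0>0$ such that $|\theta(v)|\ge2c_0$ whenever $|\cos\Phi_m|\ge\frac12$. This event has probability $\frac23$.

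Compare the conditional law of $(y,X\beta+v)$ when $s_j=1$ with that of $(y,X\beta)$ when $s_j=0$. They differ by a bounded shift of the $N(0,nI)$ prior and a shift of the white noise which is $o(\sigma)$. Their total variation distance is therefore $o(1)$, uniformly.

When $|\theta(v)|\ge2c_0$, no number is at distance less than $c_0$ from both $\theta$ and $\theta-\theta(v)$. So the two conditional probabilities of $|\hat\theta-\theta|<c_0$ sum to at most $1+o(1)$. The prior average of $\Pr(|\hat\theta-\theta|\ge c_0)$ is then at least $\frac23\cdot\frac12-o(1)$. This exceeds $\frac14$ for large $n$. ∎
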